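# The Entailment Problem for Unbounded Fragments of Probabilistic CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entailment and equivalence in two fragments of probabilistic CTL whose satisfiability problems were shown decidable by Křetínský and Rotar. For the disjunction-free fragment with quantitative **F** and almost-sure **G**, both problems are EXPTIME-complete, over finite as well as over countable Markov chains. The upper bound for entailment permits disjunction in the conclusion, and the lower bound holds already for satisfiability. For the fragment that has disjunction but only almost-sure **F** inside **G**, both problems are undecidable.

## 1 Introduction

Probabilistic CTL (PCTL) [12] specifies properties of Markov chains by bounding the probabilities of temporal events. For instance, $\mathbf F_{\ge 3/4}\mathbf G_{=1}a$ says that with probability at least $3/4$ we reach a state from which $a$ holds forever. Satisfiability of PCTL is undecidable, even when $\mathbf F$ and $\mathbf G$ are the only temporal operators [8, 9]. Křetínský and Rotar [13] proved it decidable for two fragments with arbitrary bounds on $\mathbf F$ and almost-sure $\mathbf G$. The fragment $\mathbf F_q,\mathbf G_1$ forbids disjunction. The fragment $\mathbf F_{q/1},\mathbf G_1,\vee$ allows it, but requires every $\mathbf F$ inside a $\mathbf G$ to be almost sure.

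In this paper, we ask whether specifications in these fragments can also be *compared*: does $\phi$ entail $\psi$, and are the two equivalent? This is needed to check that one specification refines another, or that a simplification is correct. Several equivalences are proved by hand in [13], and one of them holds over finite chains only. To our knowledge, the decision problem has not been considered.

The fragments are not closed under negation, so their satisfiability procedures do not answer the question. Consider the valid entailment
$$\mathbf F_{=1}b\wedge\mathbf F_{\ge3/4}\mathbf G_{=1}a\ \Rightarrow\ \mathbf F_{\ge1/2}\big(b\wedge\mathbf F_{\ge1/2}\mathbf G_{=1}a\big).$$
Its conclusion concerns probabilities at intermediate states, on which the premise places no explicit bound. In general, a countermodel has to respect quantitative constraints at all of its states, and it may have to be infinite.

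**Our contribution** consists of the following results. Each holds both over finite and over countable models.

- Entailment is in EXPTIME if the premise belongs to $\mathbf F_q,\mathbf G_1$ and the conclusion to the larger fragment $\mathbf F_q,\mathbf G_1,\vee$.
- Satisfiability of $\mathbf F_q,\mathbf G_1$ is EXPTIME-hard, even with only two levels of $\mathbf F$. Hence satisfiability, entailment and equivalence are all EXPTIME-complete for this fragment.
- Entailment and equivalence are undecidable for $\mathbf F_{q/1},\mathbf G_1,\vee$.

The main text gives the constructions and proof sketches. Complete proofs are in the Appendix.

### 1.1 Further related work

*Qualitative* PCTL has EXPTIME-complete finite and general satisfiability problems [5]. Satisfiability is also decidable for *step-bounded* PCTL [6] and for simple models of a *given size* [4].

Chodil and Kučera [7] decide *finite* satisfiability for further quantitative fragments, in doubly exponential space. For fragments without the finite model property, they pose general satisfiability as a challenge and suggest unfolding loops into infinite chains. Our infinite countermodels have this shape, which also appears in [5]. The additional difficulty is to meet quantitative bounds exactly. We know of no earlier procedure for general satisfiability in an unbounded quantitative fragment without the finite model property; Corollary 1 gives one.

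The *undecidability* proofs in [8, 9] store data in extreme points of a convex set, which cannot be obtained by averaging other points. Both of our lower bounds use this idea. The first also uses Savitch's doubling [15] and Balas's linear description of a convex hull [2]. It is related in spirit to the small linear programs for polygons with many vertices in [3].

## 2 Preliminaries

### 2.1 Markov chains

A *Markov chain* $M=(S,P,s_0,L)$ has a countable set of states, a stochastic matrix, an initial state and a labelling by atomic propositions. We assume that all states are reachable from $s_0$. In a finite chain, almost every run enters a bottom strongly connected component (BSCC) and visits all its states infinitely often. We use the following standard facts [1, 10]. The second is a form of Lévy's zero-one law.

**Lemma 1.** *Let $p(s)$ be the probability of reaching $B\subseteq S$ from $s$.*

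1. *The function $p$ is the least nonnegative function that equals $1$ on $B$ and satisfies $p(s)\ge\sum_tP(s,t)p(t)$ everywhere. Equality holds outside $B$.*
2. *Along almost every run, $p$ converges to $1$ if $B$ is visited infinitely often, and to $0$ otherwise.*

### 2.2 Probabilistic computation tree logic

A state satisfies $\mathbf F_{\rhd q}\chi$ if the probability of reaching a $\chi$-state in zero or more steps is $\rhd\,q$. It satisfies $\mathbf G_{\rhd q}\chi$ if the probability of seeing only $\chi$-states is $\rhd\,q$. Here $\rhd\in\{\ge,>\}$, and $q\in[0,1]$ is rational and written in binary. We exclude the trivial bounds $\ge0$ and $>1$ and allow the empty conjunction.

We write $=1$ for $\ge1$ and $\mathbf G$ for $\mathbf G_{=1}$. Thus $\mathbf G\chi$ says that $\chi$ holds in every reachable state. For $f=\mathbf F_{\rhd q}\chi$ we put $\arg f=\chi$.

**Definition 1 (Fragments [13]).** The $\mathbf F_q,\mathbf G_1,\vee$-formulae are generated by
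$$\Phi::=a\mid\neg a\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\mathbf F_{\rhd q}\Phi\mid\mathbf G\Phi .$$
Such a formula is in $\mathbf F_q,\mathbf G_1$ if it has no disjunction. It is in $\mathbf F_{q/1},\mathbf G_1,\vee$ if every $\mathbf F$ in the scope of a $\mathbf G$ has the bound $=1$.

**Definition 2 (The entailment problems).** A *countermodel* for $(\phi,\psi)$ is a chain whose initial state satisfies $\phi$ but not $\psi$. The premise $\phi$ *(finitely) entails* the conclusion $\psi$ if there is no (finite) countermodel. *(Finite) equivalence* is (finite) entailment in both directions.

We say *general* entailment to stress that countable countermodels are allowed. Since $\phi$ entails $\psi$ iff $\phi$ is equivalent to $\phi\wedge\psi$, lower bounds for entailment in a fragment carry over to equivalence.

## 3 Results

The table summarizes the situation. All entries apply to both the finite and the general problem.

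| Fragment | Satisfiability | Entailment and equivalence |
|---|---|---|
| $\mathbf F_q,\mathbf G_1$ | decidable [13], EXPTIME-complete (Sec. 3.2) | EXPTIME-complete (Sec. 3.1, 3.2) |
| $\mathbf F_{q/1},\mathbf G_1,\vee$ | decidable [13], EXPTIME-hard (Sec. 3.2) | undecidable (Sec. 3.3) |

### 3.1 Entailment for $\mathbf F_q,\mathbf G_1$

**Theorem 1.** *Finite and general entailment are in EXPTIME for premises in $\mathbf F_q,\mathbf G_1$ and conclusions in $\mathbf F_q,\mathbf G_1,\vee$.*

Skipping states, as in [13], lowers reachability probabilities and so helps to falsify the $\mathbf F$-subformulae of the conclusion. However, every false $\mathbf G$-subformula needs a reachable witness, and the witnesses need witnesses again. We visit them with a tiny probability and compensate for the resulting error exactly. Compensation is possible whenever certain vectors have the same support, and this can be handled by linear programming.

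We first simplify the premise. A formula is *normal* if it is a conjunction of

- literals,
- *tasks* $\mathbf F_{\rhd q}\theta$, and
- *invariants* $\mathbf Gl$, $\mathbf G\mathbf F_{=1}\gamma$ and $\mathbf G\mathbf F_{>0}\theta$,

where $l$ is a literal, $\gamma$ is a conjunction of literals and $\theta$ is normal.

**Lemma 2.** *Every $\mathbf F_q,\mathbf G_1$-formula can be transformed in polynomial time into an equivalent normal formula, and into a finitely equivalent normal formula without invariants $\mathbf G\mathbf F_{>0}\theta$.*

A *support cone* is a subset of $\mathbb R_{\ge0}^m$ defined by homogeneous rational linear equations and implications $v_i>0\Rightarrow v_j>0$. Weak inequalities are expressed by auxiliary coordinates. So are strict inequalities that are required only when some sum of coordinates is positive. The *support* of a vector is the set of its nonzero coordinates, including the auxiliary ones.

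**Lemma 3.** *A support cone $K$ is closed under nonnegative combinations, and an element of maximal support can be computed in polynomial time. If $v\in K$, then every solution of the equations that is sufficiently close to $v$ and vanishes outside the support of $v$ lies in $K$ and has the same support as $v$.*

Fix a normal premise $\phi$ and a conclusion $\psi$. Let $N=|\phi|+|\psi|$, and let $J$ be the set of $\mathbf F$-subformulae of $\psi$.

An *agenda* $I$ is a set of occurrences of tasks and invariants in $\phi$. The agenda $ag(\theta)$ consists of the conjuncts of $\theta$ that are not literals. A *move* is either a task $g\in I$, leading to $I^g=(I\setminus\{g\})\cup ag(\arg g)$, or the idle move $\circ$, leading to $I^\circ=I$.

A *type* is a truth assignment to the atomic propositions and the subformulae of $\psi$. It must respect the Boolean connectives and make $f\in J$ true whenever it makes $\arg f$ true. We identify a type with its set of true formulae. An *$I$-type* also satisfies $l$ for every $\mathbf Gl\in I$.

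**Definition 3 (Labels and tails).** A *label* $\ell$ consists of an agenda $I$ and $I$-types $T_0,\dots,T_k$ with $k\le2|\psi|$. It may also have a *frame* $(C,D)$, where $C\subseteq\{0,1\}^J$, $1\le|C|\le|J|+1$ and $D\subseteq J$. We call $T_0$ the *entry type*.

For $c\in\{0,1\}^J$, let $\mathit{Tail}(\ell,c)$ be the set of $I$-types $T$ such that

- each subformula of $\psi$ has the same truth value in $T$ as in some $T_j$;
- for $f\in J$, if $\arg f\in T$ then $c_f=1$;
- for $f=\mathbf F_{\rhd q}\chi\in J$ with $0<q<1$, if $f\notin T$ then $c_f=0$.

The vector $c$ is a *tail* of $\ell$ if this set is nonempty and, for every $\mathbf G\mathbf F_{=1}\gamma\in I$, contains a type satisfying $\gamma$.

**Definition 4 (Flows and nodes).** We proceed by induction on the depth $h$. A *flow* $w$ for $\ell$ consists of

- a weight $w_c\ge0$ for every tail $c$ of $\ell$;
- a *slack* $\beta_f\ge0$ for every $f\in J$;
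- if $h>0$, a *child* node of depth $h-1$ for every move $a$ and every label with agenda $I^a$. If $a$ is a task, the child must meet $\arg a$, as defined below.

The *mass* and the *value* of $w$ are
$$|w|=\sum_cw_c+\sum_{\text{children }n}|n|,\qquad val(w)=\sum_cw_c\,c+\sum_f\beta_fe_f+\sum_{\text{children }n}val(n).$$
Values are indexed by $J$ and the tasks of $I$, and $e_f$ is a unit vector. Tails are $0$ on tasks. A child $n$ for the move $g$ contributes $|n|$ to coordinate $g$.

A flow *fits* a type $T$ if the following hold for every $f=\mathbf F_{\rhd q}\chi\in J$. We have $val_f(w)\le|w|$, with equality if $\chi\in T$. If $f\notin T$ and $|w|>0$, then $val_f(w)/|w|$ violates $\rhd\,q$.

A *node* $n$ with label $\ell$ is a tuple of flows $w^0,\dots,w^k$ with the same mass and the same support. We put $|n|=|w^0|$ and $val(n)=val(w^0)$, and require:

- **(N1)** Each $w^j$ fits $T_j$.
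- **(N2)** Suppose that $|n|>0$, that a subformula $\mathbf G\xi$ of $\psi$ is false in some $T_j$, and that $\xi$ is true in all $T_j$. Then $\mathbf G\xi$ is false in the entry type of some child of positive mass.
- **(N3)** Suppose that $|n|>0$. If $\ell$ has no frame, some child has positive mass. If it has the frame $(C,D)$, all $c\in C$ are tails of positive weight and all $f\in D$ have positive slack.

A node whose agenda includes $ag(\theta)$ *meets* $\theta$ if either $|n|=0$, or $T_0$ satisfies the literal conjuncts of $\theta$ and $val_g(n)\rhd q|n|$ for every task $g=\mathbf F_{\rhd q}\theta'\in ag(\theta)$.

By induction, the nodes with a given label and depth form a support cone.

Frames provide for the invariants $\mathbf G\mathbf F_{>0}\theta$. Let $H=(N+2)^3$, and let $\mathcal S$ be a set of triples $(I,C,D)$. A node is *over* $\mathcal S$ if every framed label that occurs in it with positive mass has its triple in $\mathcal S$. We call $\mathcal S$ *self-sustaining* if, for every $(I,C,D)\in\mathcal S$ and every $\mathbf G\mathbf F_{>0}\theta\in I$, there is a *restart node* with these properties:

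- it is over $\mathcal S$, has depth $H$ and mass $1$, and meets $\theta$;
- its agenda consists of $ag(\theta)$ and the invariants of $I$;
- the $J$-part of its value lies in $\operatorname{aff}(C)+\operatorname{span}\{e_f\mid f\in D\}$.

A *certificate* is a node of depth $H$ and mass $1$, over a self-sustaining set, that has agenda $ag(\phi)$, meets $\phi$ and has $\psi\notin T_0$. It is *finitary* if all tail weights in it vanish, except in nodes with a frame $(\{c\},\emptyset)$. In the flows of those nodes, only $w_c$ may be nonzero.

**Lemma 4.** *There is a countermodel iff there is a certificate. If $\phi$ has no invariant $\mathbf G\mathbf F_{>0}\theta$, there is a finite countermodel iff there is a finitary certificate.*

*Proof sketch.* Assign to each state its vector of reachability probabilities. While the agenda is unchanged, the affine space spanned by the vectors still reachable can only shrink. A run therefore passes through polynomially many phases. The vectors within one phase are interior to a common cone, so they can be written with a common support.

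Conversely, equal supports let us subtract a small multiple of one flow from another, which pays for the visits to witnesses. A tail becomes an infinite path that is left with summable probabilities. ∎

*Proof of Theorem 1.* Normalize the premise by Lemma 2. There are $2^{\mathrm{poly}(N)}$ labels and the depth is polynomial, so our support cones have descriptions of size $2^{\mathrm{poly}(N)}$. For a given $\mathcal S$, Lemma 3 decides in exponential time whether a required node exists. Start with all triples, and repeatedly delete those that lack a restart node. After at most exponentially many rounds we obtain the largest self-sustaining set. Then test for a (finitary) certificate and apply Lemma 4. ∎

*Example 1.* Take $\phi=\mathbf G\mathbf F_{>0}a$ and $\psi=\mathbf F_{=1}a$. A certificate has $\neg a$ in its entry type. It puts weight $1/2$ on the tail $0$ and mass $1/2$ on a child in which $a$ always holds. The resulting countermodel is an infinite path that leaks into $a$-states, as in [5, 13]. Over finite chains the premise normalizes to $\mathbf G\mathbf F_{=1}a$. Then $0$ is no longer a tail, and the entailment holds.

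Taking the empty premise and negating the conclusion gives the following.

**Corollary 1.** *Finite and general satisfiability are in EXPTIME for formulae built from literals, $\wedge$, $\vee$, $\mathbf F_{>0}$ and $\mathbf G_{\rhd q}$ with arbitrary bounds.*

### 3.2 Hardness for $\mathbf F_q,\mathbf G_1$

Satisfiable formulae of this fragment have tree-like models of linear height and branching [13]. In modal logic, such models usually lead to a depth-first search in polynomial space [14]. Here there is no polynomial-space procedure unless PSPACE = EXPTIME.

**Theorem 2.** *Finite and general satisfiability of $\mathbf F_q,\mathbf G_1$ are EXPTIME-hard. This holds even if all bounds are non-strict, $\mathbf G$ is applied only to conjunctions of literals, and $\mathbf F$ is nested to depth two.*

The reason is that one probability can hold an exponentially long tape. We separate this from the logic by an intermediate problem.

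**Definition 5.** A *doubling system* has disjoint sets $V_0=\emptyset,V_1,\dots,V_n$ of variables ranging over $[0,1]$. For each $j\ge1$, it has rational linear equations $E_j$ over $V_j$ and two copies of $V_{j-1}$. Let $P_0$ consist of the empty vector, and put
$$P_j=\{y\in[0,1]^{V_j}\mid E_j(y,y^0,y^1)\text{ holds for some }y^0,y^1\in P_{j-1}\}.$$
The system is *solvable* if the polytope $P_n$ is nonempty.

**Lemma 5.** *Solvability of doubling systems is EXPTIME-hard.*

*Proof sketch.* Read a tape as the digits of a number $X$, and store $(X,X^2)$. Linear equations can remove a digit, but may guess it fractionally. The second coordinate forces the variance of every guess to be zero. Doubling then yields exponentially many cells and steps. ∎

**Lemma 6.** *Consider rational linear equations in $[0,1]$-valued variables, some called own and the others foreign. By adding existentially quantified own variables, they can be rewritten in polynomial time so that every own variable occurs in some equation, and every equation has the form*
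$$\sum_{v\in A}v+\frac12\sum_{v\in A'}v=1$$
*with $A$ a set of own variables and $A'$ a set of foreign variables.*

Apply Lemma 6 to each $E_j$, treating the copies as foreign. We use the *outcomes* $\Omega=\{\bot\}\cup\big((V_1\cup\dots\cup V_n)\times\{0,1\}\big)$ as atomic propositions, and put $K=|\Omega|$. For an equation $e$, the set $A_e\subseteq\Omega$ contains $(v,0)$ and $(v,1)$ for each own variable $v$ of $e$. It also contains $(v,\sigma)$ whenever copy $\sigma$ of $v$ occurs in $e$.

Take further propositions $r,t_j,b_j$, and write $b_j^1=b_j$ and $b_j^0=\neg b_j$. Define
$$
\begin{aligned}
[A]&=\mathbf G\bigwedge_{\omega\notin A}\neg\omega,\qquad
\mathit{side}_{j,\sigma}=\mathbf G\Big(b_j^\sigma\wedge\bigwedge_{v\in V_{j-1}}\neg(v,1-\sigma)\Big),\\
\theta_j&=\mathbf G(r\wedge\neg t_{j+1})\wedge\bigwedge_{\sigma=0,1}\mathbf F_{\ge1/2}(t_j\wedge\mathit{side}_{j,\sigma})\wedge\bigwedge_{e\in E_j}\big(\mathbf F_{\ge1/K}[A_e]\wedge\mathbf F_{\ge1-1/K}[\Omega\setminus A_e]\big),\\
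\Theta&=\bigwedge_{\omega\in\Omega}\mathbf F_{\ge1/K}\big(\mathbf G\omega\wedge[\{\omega\}]\big)\wedge\mathbf F_{\ge1-1/K}\mathbf G\neg r\wedge\bigwedge_{j=1}^n\mathbf F_{\ge1/K}\theta_j .
\end{aligned}
$$

**Lemma 7.** *If $\Theta$ is satisfiable, the doubling system is solvable. If the system is solvable, $\Theta$ has a finite model.*

*Proof sketch.* Lower bounds on disjoint events that sum to $1$ are equalities. Hence almost every run has an outcome, and the outcome probabilities at a $\theta_j$-state satisfy $E_j$. The propositions $t_j$ order the levels and force a fair coin toss between them. ∎

Theorem 2 follows from Lemmas 5–7. A formula is unsatisfiable iff it entails $a\wedge\neg a$, so Theorem 1 gives matching upper bounds.

**Corollary 2.** *Satisfiability, entailment and equivalence for $\mathbf F_q,\mathbf G_1$ are EXPTIME-complete, over finite and over countable models.*

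### 3.3 Entailment for $\mathbf F_{q/1},\mathbf G_1,\vee$

**Theorem 3.** *Finite and general entailment and equivalence are undecidable for $\mathbf F_{q/1},\mathbf G_1,\vee$. For entailment, this holds even if all bounds in the premise are $=1$ and the conclusion contains no $\mathbf G$.*

With disjunction, the premise can force runs to alternate between two kinds of states, so that these states cannot be skipped. The conclusion can then report any violated linear relation between a state and its successors.

**Definition 6.** A *mean system* has variables $V$ and finitely many *rules*, one of them initial. A rule is a finite set of rational linear equations over $V$ and a primed copy of $V$. A *solution* is a Markov chain in which each state $s$ carries a rule and values $v(s)\in[0,1]$. The rule must hold with $v'(s)=\sum_tP(s,t)v(t)$, and $s_0$ must carry the initial rule.

**Lemma 8.** *From a deterministic two-counter machine one can construct a mean system that has a finite solution if the machine accepts, and no solution if it rejects.*

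**Lemma 9.** *From a mean system one can construct $\phi,\psi$, restricted as in Theorem 3, such that every countermodel yields a solution and every finite solution yields a finite countermodel.*

*Proof sketch.* For Lemma 8, a counter value $m$ is stored as $(2^{-m},4^{-m})$. Side branches verify that all stored points lie on or above the parabola. Consequently, correct means imply correct values.

For Lemma 9, values are stored as probabilities of reaching sinks. A state sets the probabilities of the sinks of its own parity. It reaches the other sinks only through its successors. ∎

The accepting and the rejecting machines are recursively inseparable, so the two lemmas prove Theorem 3.

## 4 Discussion, Conclusion, and Future Work

The two fragments of [13] have similar small models, but differ sharply once formulae are compared. Without disjunction, the premise triggers only boundedly many tasks, apart from those behind an operator $\mathbf F_{>0}$, which can be given arbitrarily small probability. With disjunction, a premise $\mathbf G(\neg a\vee\mathbf F_{=1}b)$ triggers a new almost-sure obligation at every $a$-state. Such premises lead to undecidability although they contain no quantitative bound.

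We leave open the exact complexity of entailment for disjunction-free formulae without $\mathbf G$, where our lower bound does not apply. It would also be useful to extend the equivalences of [13] to a complete calculus for $\mathbf F_q,\mathbf G_1$.

## A Full Proofs

### A.1 Entailment for $\mathbf F_q,\mathbf G_1$

**Proof of Lemma 2.** We adapt the rewriting of [13] to countable chains. The operator $\mathbf G$ distributes over conjunction, and $\mathbf{GG}\chi\equiv\mathbf G\chi$. For $q>0$, Lemma 1(2) gives $\mathbf G\mathbf F_{\rhd q}\chi\equiv\mathbf G\mathbf F_{=1}\chi$. Over finite chains this also holds for the bound $>0$. Finally,
$$\mathbf G\mathbf F_{=1}\Big(\gamma\wedge\bigwedge_i\mathbf F_{\rhd_iq_i}\chi_i\wedge\bigwedge_j\mathbf G\xi_j\Big)\equiv\mathbf G\mathbf F_{=1}\gamma\wedge\bigwedge_i\mathbf G\mathbf F_{\rhd_iq_i}\chi_i\wedge\bigwedge_j\mathbf F_{=1}\mathbf G\xi_j .$$
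From left to right, use $\mathbf F_{=1}\mathbf F_{\rhd q}\chi\equiv\mathbf F_{\rhd q}\chi$. From right to left, almost every run satisfies the $\mathbf F$-conjuncts always, the $\mathbf G$-conjuncts from some point on, and $\gamma$ infinitely often. Applied top-down, these rules process each subformula once. ∎

**Proof of Lemma 3.** The support of a sum is the union of the supports, and the implications depend only on the support. This gives the closure and perturbation claims.

The algorithm is the usual maximal-support iteration, as in [11]. By linear programming, find a nonnegative solution of the equations with maximal support. If it violates $v_i>0\Rightarrow v_j>0$, then $v_j$ vanishes on all solutions, so $v_i$ vanishes on $K$. Add the equation $v_i=0$ and repeat. ∎

**Proof of Lemma 4, from a countermodel to a certificate.** Consider a state $s$ and an agenda $I$ whose invariants hold in $s$. For $f$ in $J$ or a task of $I$, let $z_f(t)$ be the probability of reaching $\arg f$ from $t$. We construct a node $n(s,I)$ with mass $1$, agenda $I$ and value $z(s)$, whose entry type is the type of $s$. If $s$ satisfies $\theta$ and $ag(\theta)\subseteq I$, this node automatically meets $\theta$.

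Call a state *ready* if it satisfies $\arg g$ for some task $g\in I$. If $s$ is ready, take $k=0$, no frame, and the single nonzero child $n(s,I^g)$. From now on, let $s$ be not ready.

*Phases.* Let $R(s)$ be the set of states reachable from $s$ by a path on which only the last state may be ready. The *jump* of $f$ at $t$ is $z_f(t)-\sum_uP(t,u)z_f(u)\ge0$. Tasks have no jump at states that are not ready. Let $A(s)$ be the least affine space that

- contains $z(t)$ for all $t\in R(s)$, and
- is parallel to $e_f$ whenever $f$ has a positive jump at a non-ready state of $R(s)$.

For non-ready $t\in R(s)$ we have $A(t)\subseteq A(s)$.

The *phase* $\Pi$ consists of the non-ready $t\in R(s)$ that have $A(t)=A(s)$ and lie in a BSCC iff $s$ does. The other states of $R(s)$ are *exits*. A path through non-ready states that leaves $\Pi$ cannot return to it. To a ready exit $u$ we assign the child $n(u,I^g)$, for some task $g$ whose argument holds in $u$. To any other exit we assign $n(u,I)$.

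This recursion terminates. Let $m(I)\le N^2$ be the sum, over the tasks of $I$, of the number of task occurrences within each, itself included. The rank
$$(N+2)\,m(I)+\dim A(s)+[s\text{ is in no BSCC}]$$
decreases from a node to its children, where the dimension counts as $0$ for ready states. The rank is below $H$. We pad shallower nodes with zeros.

*Generators.* Start a run in $t\in\Pi$. Stop it at the first ready state, and stop it with probability $1/2$ at each visit to a non-ready exit. Almost every run that never stops stays in $\Pi$. On such a run, $z$ converges by Lemma 1(2) to a $0/1$-vector $c$ that vanishes on tasks.

Until the run stops, $z$ plus the accumulated jumps is a martingale. Stop it also at time $r$ and let $r\to\infty$. Bounded convergence for $z$ and monotone convergence for the jumps give
$$(1,z(t))=\sum_{u\text{ exit}}p_u\,(1,z(u))+\sum_cp_c\,(1,c)+\sum_f\beta_f\,(0,e_f).\tag{1}$$
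Here $p_u$ is the probability of stopping at $u$, $p_c$ is that of never stopping and converging to $c$, and $\beta_f$ is the expected total jump. The vectors with a positive coefficient are the *generators* of $t$. They are among the generators of $s$.

The generators of $t$ span the linear space $W$ spanned by $\{1\}\times A(s)$. They clearly lie in $W$. Every exit in $R(t)$ and every direction in the definition of $A(t)$ has a positive coefficient in (1). For $t'\in R(t)\cap\Pi$, equation (1) for $t'$ expresses $(1,z(t'))$ by generators of $t$. The claim follows because $A(t)=A(s)$.

Consequently, $(1,z(t))$ is interior, within $W$, to the cone of its generators. Otherwise some nonzero functional on $W$ would be nonnegative on the generators and nonpositive on $(1,z(t))$. By (1) it would vanish on all generators, a contradiction. Enclosing the point in a small simplex shows that it is already interior to the cone of finitely many generators.

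*The node.* Choose $t_0=s,t_1,\dots,t_k\in\Pi$ so that every truth value taken on $\Pi$ by a subformula of $\psi$ is taken at some $t_j$. Let $T_j$ be the type of $t_j$. Choose a finite set $X$ of generators of $s$ whose cone has every $(1,z(t_j))$ in its interior. Add to $X$

- all generators $(1,c)$ and $(0,e_f)$ of $s$;
- some exit, if there is one;
- for each $\mathbf G\xi$ that fails at some exit, one such exit.

An interior point of a finitely generated cone is a combination of all its generators with strictly positive coefficients. Take such a combination for each $t_j$, and replace the exits by their children, adding up children with the same move and label. We obtain flows $w^j$ of mass $1$, value $z(t_j)$ and equal support.

Each $c$ used is a tail. To see this, take a run that stays in $\Pi$, converges to $c$, and satisfies $\gamma$ infinitely often for every $\mathbf G\mathbf F_{=1}\gamma\in I$. The types that it sees infinitely often belong to $\mathit{Tail}(\ell,c)$.

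Condition (N1) holds because the values are the true probabilities. Under the hypothesis of (N2), $\xi$ holds throughout $\Pi$. A path from $t_j$ to a violation of $\xi$ then passes an exit at which $\mathbf G\xi$ fails, so (N2) holds.

If there is an exit, we use no frame. Otherwise, let $C$ be an affine basis chosen among the vectors $c$, and let $D$ be the set of directions in $X$. This gives (N3).

Let $\mathcal S$ consist of all triples $(I,C,D)$ obtained in this way. When there is no exit, every state $t$ reachable from $s$ has $z(t)\in A(s)=\operatorname{aff}(C)+\operatorname{span}\{e_f\mid f\in D\}$. For $\mathbf G\mathbf F_{>0}\theta\in I$, some such $t$ satisfies $\theta$, and its node for the required agenda is a restart node. Thus $\mathcal S$ is self-sustaining, and $n(s_0,ag(\phi))$ is a certificate.

Finally, in a finite chain, a phase in which runs stay forever with positive probability is an entire BSCC. It has no exits, no jumps and a single limit $c$. The certificate is therefore finitary. ∎

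**Proof of Lemma 4, from a certificate to a countermodel.** Consider a node of mass $1$ with label $\ell$, and let $\Sigma$ be the common support of its flows. Call a flow *full* if it has mass $1$ and support $\Sigma$. Write $\delta_c$ for the flow whose only nonzero coordinate is $w_c=1$.

*Claim.* For every tail $c$ in $\Sigma$ and every $T\in\mathit{Tail}(\ell,c)$, there are full flows that fit $T$ and are arbitrarily close to $\delta_c$.

The *deficit* of $f\in J$ in a flow $w$ is $|w|-val_f(w)+\beta_f$. It is a sum of tail weights and auxiliary coordinates of children. Hence its positivity depends only on the support. The same holds for the positivity of $val_f(w)$.

For small $t>0$, take $(1-t)\delta_c+tw^0$, and let $d_f$ be its deficits. Redefine its slacks as follows.

- If $\arg f\in T$, put $\beta_f=d_f$. This is at most $t$, because $c_f=1$. Some $w^j$ has $val_f=1$, so $d_f>0$ exactly when the slack of $f$ is in $\Sigma$.
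- Otherwise, put $\beta_f=td_f$ if the slack of $f$ is in $\Sigma$, and $\beta_f=0$ if it is not. In the former case $d_f>0$, because $val_f(w^0)\le1$.

The resulting flow is full. It has $val_f\le1$, with equality if $\arg f\in T$. Now let $f\notin T$. Then $\arg f\notin T$, and $f\notin T_j$ for some $j$. If the bound of $f$ is $>0$, then $val_f(w^j)=0$, and so $val_f=0$. If it is $=1$, then $val_f(w^j)<1$, so $d_f>0$ and $val_f<1$. For every other bound, $c_f=0$ and $val_f\le2t$. This proves the claim.

*The chain.* We build a tree. Each state carries a node of mass $1$, a type $T$ that determines its atomic propositions, and a full flow that fits $T$. The *entry state* of a node carries $(T_0,w^0)$. The root is the entry state of the certificate.

Consider a state at depth $r$ with flow $w$. For each tail $c$ in $\Sigma$, let $T^c$ be element number $r$ of $\mathit{Tail}(\ell,c)$, counted cyclically. Let $u^c$ be a flow for $T^c$ given by the claim.

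If the node has a frame $(C,D)$, fix a restart node for each $\mathbf G\mathbf F_{>0}\theta$ in its agenda. Let $u^\theta$ be a signed combination of the tails in $C$ and the slacks in $D$ that has mass $1$ and the $J$-value of that restart node. Write
$$w=\varepsilon\sum_jw^j+\varepsilon\sum_\theta u^\theta+\sum_cp_cu^c+w',\tag{2}$$
where the $p_c$ are chosen so that $w'$ has no tail weights.

As $u^c\to\delta_c$ and $\varepsilon\to0$, the matrix of this linear system for the $p_c$ tends to the identity. Thus the $p_c$ exist and tend to $w_c>0$, and $w'$ tends to $w$ outside the tail coordinates. All terms of (2) vanish outside $\Sigma$. By Lemma 3, for sufficiently close choices, $w'$ is a flow whose slacks and children have the same supports as in $w$.

We give the state the following successors:

- each $(T_j,w^j)$ of the same node, with probability $\varepsilon$;
- the entry state of each restart node, with probability $\varepsilon$;
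- each *drift state* $(T^c,u^c)$ of the same node, with probability $p_c$;
- for each nonzero child $n'$ of $w'$, the entry state of $n'/|n'|$, with probability $|n'|$.

Taking masses in (2) shows that these probabilities sum to $1$. We choose the parameters so that the first two kinds have total probability at most $2^{-r}$, and so that $u^c_c\ge1-2^{-r}$ and $|p_c-w_c|\le2^{-r}$.

By the Borel–Cantelli lemma, almost every run takes only finitely many steps of the first two kinds. Likewise, a drift state is only finitely often followed by anything other than a drift state for the same node and tail. After the last restart, at most $H$ steps lead to children. Hence almost every run eventually stays in the drift states of one node and one tail $c$. It then cycles through $\mathit{Tail}(\ell,c)$, and the values of its tasks tend to $0$.

*The conclusion fails.* We show by induction that a subformula of $\psi$ that is false in the type of a state is false in that state. The Boolean cases are immediate.

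For $f\in J$, equation (2) shows that $val_f$ at a state is at least its mean over the successors. It equals $1$ wherever $\arg f$ is in the type. By Lemma 1(1) and the induction hypothesis, it bounds the probability of reaching $\arg f$ from above. Since the flow fits the type, $f$ is false wherever the type says so.

If $\mathbf G\xi$ is false in the type of a state, it is false in some $T_j$. Either $\xi$ is false in some $T_{j'}$, which is reached in one step, or (N2) passes the obligation to a child. The latter can happen at most $H$ times in a row, so a violation of $\xi$ is reachable.

*The premise holds.* We show by induction on $\theta$ that the entry state of a node meeting $\theta$ satisfies $\theta$. Literals are immediate. Invariants are never removed from the agenda. Thus $\mathbf Gl$ holds by the definition of $I$-types, and $\mathbf G\mathbf F_{=1}\gamma$ holds by the definition of tails. For $\mathbf G\mathbf F_{>0}\theta'$, condition (N3) leads from any state to a framed node, and from there to a restart node meeting $\theta'$.

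For a task $g$, follow $val_g$ along the run. Freeze it at $1$ when the move $g$ is taken, and at $0$ when a restart comes first. By (2), this is a bounded martingale. On almost all remaining runs it tends to $0$. The move $g$ is therefore taken with probability at least the initial $val_g$, and it leads to a node meeting $\arg g$. So $g$ holds.

*The finitary case.* For a node without tail weights, use one state for each $(T_j,w^j)$ and apply (2) with a fixed small $\varepsilon$. These finitely many states are left for a child almost surely. For a node with frame $(\{c\},\emptyset)$, use a deterministic cycle through $T_0,\dots,T_k$ and $\mathit{Tail}(\ell,c)$. The flow $\delta_c$ fits all these types. No restarts are needed, so the chain is finite by induction on the depth. The verification above applies unchanged. ∎

### A.2 Hardness for $\mathbf F_q,\mathbf G_1$

**Proof of Lemma 5.** Fix a deterministic one-tape machine for an EXPTIME-complete language. On a given input, its configurations are words $c_0\dots c_{L-1}$ over $\Gamma=\{0,\dots,k-1\}$, where $0$ is the blank, $L=2^m$, and $m$ is polynomial in the input length. The successor is given by a local rule $c_i'=\delta(c_{i-1},c_i,c_{i+1})$, with $c_{-1}=c_L=0$. We may assume that the machine accepts iff its configuration after $L$ steps is $10^{L-1}$.

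Put $B=4k$ and $X_i=\sum_{l\ge i}c_lB^{i-l-1}$. Then $0\le X_i\le1/4$ and $BX_i=c_i+X_{i+1}$. The *code* of $c$ is $(X_0,X_0^2)$.

Level $1$ relates a tuple $(x,y,x',y',\pi)$ to a tuple $(\tilde x,\tilde y,\tilde x',\tilde y',\tilde\pi)$. It has auxiliary variables $\lambda_\sigma,\xi_\sigma,\xi'_\sigma$ for $\sigma\in\Gamma^3$. We require that $\lambda$ is a probability distribution whose marginals on the first two and the last two letters are $\pi$ and $\tilde\pi$. We further require
$$\xi_\sigma\le\frac{\lambda_\sigma}4,\qquad\tilde x=\sum_\sigma\xi_\sigma,\qquad Bx=\sum_\sigma\sigma_2\lambda_\sigma+\tilde x,\qquad B^2y=\sum_\sigma\big(\sigma_2^2\lambda_\sigma+2\sigma_2\xi_\sigma\big)+\tilde y .$$
The primed variables satisfy the same constraints, with $\delta(\sigma)$ in place of $\sigma_2$. Further variables turn the inequalities into equations.

Each of the next $m$ levels composes the previous relation with itself. This describes a chain of tuples indexed by $0,\dots,L$. One more level requires that $x_L=y_L=x_L'=y_L'=0$, that $\pi_0$ is concentrated on pairs starting with $0$, and that $\pi_L$ is concentrated on pairs ending with $0$. We view the result as a relation between $(x_0,y_0)$ and $(x_0',y_0')$.

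We claim that the code of $c$ is related to the code of $c'$ and to nothing else. The true digits and suffix values show that the two codes are related. Conversely, take any solution in which $(x_0,y_0)$ is the code of $c$, and put
$$\Delta_i=y_i-2X_ix_i+X_i^2 .$$
Then $\Delta_0=\Delta_L=0$. In step $i$, draw $\sigma$ according to $\lambda$, and put $d=\sigma_2-c_i$ and $\rho=\xi_\sigma/\lambda_\sigma\in[0,1/4]$. Substituting the equations gives
$$B^2\Delta_i=\Delta_{i+1}+\mathbb E\big[d^2+2d(\rho-X_{i+1})\big]\ \ge\ \Delta_{i+1}+\tfrac12\,\mathbb P(d\ne0).$$
The inequality holds because $d$ is an integer and $|\rho-X_{i+1}|\le1/4$.

Multiply by $B^{-2i-2}$ and sum over $i$. The $\Delta$-terms cancel, so $\sigma_2=c_i$ with probability $1$ in every step. By the conditions on the marginals, $\lambda$ is then concentrated on $(c_{i-1},c_i,c_{i+1})$. The primed equations become
$$Bx_i'=c_i'+x_{i+1}',\qquad B^2y_i'=(c_i')^2+2c_i'x_{i+1}'+y_{i+1}' .$$
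Backward induction from $i=L$ proves the claim.

Another $m$ levels compose this relation $L$ times. A last level fixes its ends to the codes of the initial and the accepting configuration. Both codes have polynomially many bits. The system is solvable iff the machine accepts. ∎

**Proof of Lemma 6.** Call the own variables and the halves of foreign variables *terms*. Represent constants by a new own variable $o$ with the equation $o=1$. Write each given equation as an equality of two nonnegative integer combinations of terms. Divide it by a power $2^r$ that exceeds the sum of its coefficients. Each side is now at most $1$ and is a sum of distinct quantities $t/2^i$, where $t$ is a term and $1\le i\le r$.

Introduce these quantities as own variables by $t_0=t$, $t_i=t_i'$ and $t_i+t_i'=t_{i-1}$. Apart from $o=1$, every equation now has the form $U=U'$, where both sides are sums of distinct terms with value at most $1$. Replace it by $U+e=1$ and $U'+e=1$, with a new own variable $e$. Finally, add $v+\bar v=1$, with a new $\bar v$, for every own variable $v$ that does not yet occur. ∎

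**Proof of Lemma 7.** Take a model of $\Theta$. The $K$ events of reaching $\mathbf G\omega\wedge[\{\omega\}]$ are disjoint, and each has probability at least $1/K$. Hence almost every run has a unique outcome. Let $\mu_s$ be the distribution of the outcome from $s$. At a $\theta_j$-state, $\mu_s(A_e)=1/K$ for every $e\in E_j$.

A state satisfying $\mathbf Gr$ is reached with probability at most $1/K$. Each $\theta_j$ implies $\mathbf Gr$ and is reached with probability at least $1/K$. Thus almost every run that reaches $\mathbf Gr$ visits a $\theta_j$-state for every $j$.

For a $\theta_j$-state $s$ and $v\in V_j$, put $y_v(s)=K(\mu_s(v,0)+\mu_s(v,1))$. We show $y(s)\in P_j$ by induction on $j$. For $j=1$ there are no copies, and the equations $\mu_s(A_e)=1/K$ are exactly $E_1$.

Let $j\ge2$. Almost every run from $s$ reaches $t_j\wedge\mathit{side}_{j,\sigma}$ for exactly one $\sigma$, each with probability $1/2$. Prefix these runs with a fixed path from $s_0$ to $s$. Almost every resulting run visits a $\theta_{j-1}$-state. Such a state satisfies $\mathbf G\neg t_j$, so the first one, $s'$, comes after the $t_j$-state and satisfies $\mathit{side}_{j,\sigma}$.

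Let $y^\sigma$ be the mean of $y(s')$ conditioned on $\sigma$. It lies in $P_{j-1}$, by the induction hypothesis and convexity. For $v\in V_{j-1}$ we have $\mu_{s'}(v,1-\sigma)=0$. Since $\mu_s$ is the mean of $\mu_{s'}$, it follows that $K\mu_s(v,\sigma)=y_v^\sigma/2$. The equations $K\mu_s(A_e)=1$ thus state $E_j(y(s),y^0,y^1)$. At every level, the upper bounds $y_v(s)\le1$ follow from the form of the equations. A $\theta_n$-state exists, so $P_n\ne\emptyset$.

Conversely, let the system be solvable. For binary words $w$ of length at most $n$, choose $y^w\in P_{n-|w|}$ so that $E_{n-|w|}(y^w,y^{w0},y^{w1})$ holds whenever $|w|<n$.

Build a tree in which $s_w$ moves with probability $1/2$ to each $s'_{w\sigma}$, which moves on to $s_{w\sigma}$. With $j=n-|w|$, the proposition $t_j$ holds exactly at the states $s'_{w\sigma}$. The proposition $b_j$ holds exactly at the states $s'_{w1}$ and below them.

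For $|w|=n$, the state $s_w$ moves to new absorbing states, each labelled by one outcome. For $v\in V_j$, let $u$ be the prefix of $w$ of length $n-j$, and let $\sigma$ be its last letter, or $0$ if $u$ is empty. The outcome $(v,\sigma)$ gets probability $y^u_v/K$, and $(v,1-\sigma)$ gets probability $0$. The rest goes to $\bot$. No other state of the tree carries an outcome, and all its states satisfy $r$.

For $j=n-|w|\ge1$, we then have $K\mu_{s_w}(\{v\}\times\{0,1\})=y^w_v$ for $v\in V_j$, and $K\mu_{s_w}(v,\sigma)=y^{w\sigma}_v/2$ for $v\in V_{j-1}$. Hence $s_w$ satisfies $\theta_j$.

Let $\mu$ be the outcome distribution at the root of the tree. Add an unlabelled initial state that moves to this root with probability $1/K$. For each $\omega$, it also moves with probability $(1-\mu(\omega))/K$ to an absorbing state labelled only by $\omega$. Every outcome now has probability $1/K$, and this finite chain satisfies $\Theta$. ∎

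### A.3 Entailment for $\mathbf F_{q/1},\mathbf G_1,\vee$

**Proof of Lemma 8.** The machine starts with both counters zero. We assume that its accepting control state loops without changing the counters, and that its rejecting control state is not initial and has no transition.

We use an *indicator* variable $[p]$ for each control state $p$, with shared registers $x_k,y_k$ for $k=1,2$. We also use two *checker* indicators $\kappa_k$, with registers $u_k,w_k$. Every rule sets one indicator to $1$. It sets the other indicators, and the registers that do not belong to this indicator, to $0$.

The checker $\kappa_k$ has two rules. One requires $u_k=w_k=1$. The other requires $\kappa_k'=1$, $u_k'=2u_k$ and $w_k'=4w_k$.

Each non-rejecting control state has one rule for each result of the two zero tests. Zero is expressed by $x_k=1$, and nonzero by $x_k\le1/2$, using an auxiliary variable. If the machine moves to $\hat p$ and adds $d_k\in\{-1,0,1\}$ to counter $k$, the rule requires
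$$[\hat p]'=\kappa_1'=\kappa_2'=\tfrac13,\qquad(u_k',w_k')=\tfrac13(x_k,y_k),\qquad(x_k',y_k')=\tfrac13\big(2^{-d_k}x_k,\,4^{-d_k}y_k\big).$$
The initial rule is the rule of the initial configuration, together with $x_k=y_k=1$.

If the machine accepts, take one state for each of its finitely many reachable configurations, storing a counter value $m$ as $(2^{-m},4^{-m})$. Add checker states that count down from these values and loop at $(1,1)$. This is a finite solution.

Now take any solution. Let $\eta\in[0,1]$ be the supremum of $\max(0,u_k^2-w_k)$ over its checker states. Under the first checker rule, $u_k^2-w_k=0$. Under the second, Jensen's inequality gives $u_k^2-w_k\le\eta/4$. Hence $\eta=0$. Applying Jensen's inequality again gives $y_k\ge x_k^2$ at every machine state.

Suppose that a machine state stores a configuration exactly. Conditioned on moving to a machine state, the next $(x_k,y_k)$ has mean $(\hat x,\hat x^2)$, the correct next code. Therefore
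$$\mathbb E[x_k^2]\le\mathbb E[y_k]=(\mathbb E[x_k])^2 .$$
This forces $x_k=\hat x$, and then $y_k=\hat x^2$, at all these successors. So the solution follows the computation exactly. The rejecting control state has no rule, so a rejecting machine admits no solution. ∎

**Proof of Lemma 9.** Normalize each rule by Lemma 6, treating the primed variables as foreign. Let $V$ include all new variables. Those of other rules are left unconstrained. Put $\alpha=1/(6|V|)$.

For each parity $i\in\{0,1\}$, we use a *working* proposition $(i,R)$ for every rule $R$, and a *sink* proposition $(i,\omega)$ for every $\omega\in V\cup\{\bot\}$. Let $\mathit{work}_i$ and $\mathit{sink}_i$ be the corresponding disjunctions. Let $\mathit{one}$ say that exactly one proposition holds, and let $R_0$ be the initial rule. The premise is
$$\phi=(0,R_0)\wedge\mathbf G\Big(\mathit{one}\wedge\mathbf F_{=1}(\mathit{sink}_0\vee\mathit{sink}_1)\wedge\bigwedge_{\text{sinks }a}(\neg a\vee\mathbf Ga)\wedge\bigwedge_i\big(\neg\mathit{work}_i\vee\mathbf F_{=1}(\mathit{work}_{1-i}\vee\mathit{sink}_i)\big)\Big),$$
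with negations pushed to the propositions. In a model of $\phi$, every state $s$ has a distribution $\mu_s$ of the sink eventually reached. We impose the following *tests* on a state labelled $(i,R)$:

- the sinks of parity $i$ have total probability $2/3$;
- $\alpha\le\mu_s(i,v)\le2\alpha$ for every $v\in V$;
- for every equation $\sum_{v\in A}v+\frac12\sum_{v\in A'}v'=1$ of $R$,
$$\mu_s\big((\{i\}\times A)\cup(\{1-i\}\times A')\big)=\alpha\big(1+|A|+|A'|/2\big).$$

By passing to complements, each test is a conjunction of conditions $\mu_s(Z)\le q$ on sets $Z$ of sinks. Such a condition fails iff $\mathbf F_{>q}\bigvee Z$ holds. Let $\psi$ be the disjunction of all the corresponding formulae $\mathbf F_{>0}\big((i,R)\wedge\mathbf F_{>q}\bigvee Z\big)$. The countermodels are then exactly the models of $\phi$ that pass all tests.

Take a countermodel and a working state $s$ of parity $i$. Let $Q(s,t)$ be the probability that $t$ is the first working state of parity $1-i$ reached from $s$. Almost every run that ends in a sink of parity $1-i$ passes through such a state, so
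$$\mu_s(1-i,\omega)=\sum_tQ(s,t)\,\mu_t(1-i,\omega).$$
Summing over $\omega$ gives $\frac13=\frac23\sum_tQ(s,t)$. Thus $2Q$ is a stochastic matrix on the working states.

Put $v(s)=\mu_s(i,v)/\alpha-1\in[0,1]$. With respect to $2Q$, we have $\mu_s(1-i,v)=\frac\alpha2(1+v'(s))$. The tests now state exactly that the rule of $s$ holds. We have obtained a solution.

Conversely, take a finite solution with matrix $P$. Put $\nu_s(v)=\alpha(1+v(s))$ and $\nu_s(\bot)=\frac23-\sum_v\nu_s(v)\in[\frac13,\frac12]$. Create a working state $(s,i)$ for each state $s$ and parity $i$, labelled by $i$ and the rule of $s$. The initial state is $(s_0,0)$. Create one absorbing state for each sink.

The state $(s,i)$ moves to $(t,1-i)$ with probability $P(s,t)/2$. It moves to the sink $(i,\omega)$ with probability
$$\nu_s(\omega)-\frac14\sum_tP^2(s,t)\,\nu_t(\omega).$$
These numbers are nonnegative, because $\nu_t(\omega)\le2\nu_s(\omega)$, and they sum to $1/2$.

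From $(s,i)$, the probabilities of the sinks of parity $i$ are the $s$-entry of
$$\sum_{m\ge0}4^{-m}P^{2m}\big(\nu-\tfrac14P^2\nu\big)=\nu .$$
The probabilities of the other sinks are the $s$-entry of $\frac12P\nu$. Hence all tests are passed. The chain also satisfies $\phi$, so it is a finite countermodel. ∎
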